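# Removing the Logarithm from Distributed Online Composite Optimization over Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of agents that track the minimizer of a time-varying, strongly convex, composite objective in $\mathbb R^n$ over an intermittently connected graph. With one weighted averaging step per time slot, Dixit, Bedi, and Rajawat obtained a dynamic regret of $\mathcal O(\log T\,(1+C_T))$, where $C_T$ is the path length of the minimizer over $T$ slots. We show that the factor $\log T$ can be removed under the same assumptions and with the same communication. The proposed algorithm incurs a regret of $\mathcal O(\sqrt{n\log 2n}\,(1+C_T))$ without knowing $T$ or $C_T$, which is the optimal centralized order in every fixed dimension. A second variant attains the dimension-free bound $\mathcal O(\sqrt{\log T}\,(1+C_T))$. Both bounds remain valid when each message carries one bit per coordinate. For deterministic algorithms over such links, we prove a lower bound that matches the better of the two up to a factor of order $\sqrt{\log 2n}$.

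**Index Terms.** Dynamic regret, distributed optimization, time-varying graphs, work function, communication complexity.

## I. Introduction

Sensor and robot networks often estimate quantities that drift while the estimate is being computed. Each node sees only part of the data, and the links between nodes come and go. Time spent on reaching agreement is therefore time during which the target moves.

We consider objectives that consist of an average of private, smooth, strongly convex losses and a common non-smooth regularizer. Performance is measured by the dynamic regret, expressed through the path length $C_T$ of the minimizers. For a single learner with smooth, strongly convex losses, online gradient descent (OGD) [2] incurs a regret of $\mathcal O(1+C_T)$ [3], and linear growth in $C_T$ is unavoidable [4]. For networks that are connected only over windows of $B$ slots, Dixit, Bedi, and Rajawat [1] introduced distributed proximal OGD (DP-OGD). It spends about $\log T$ slots on consensus after each gradient step, and their main theorem gives a regret of $\mathcal O(\log T\,(1+C_T))$.

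Later works avoid the logarithm by changing either the regularity measure or the communication budget. Zhang et al. [5] use gradient tracking on a static graph and obtain $\mathcal O(1+C_T+\mathcal V_T)$. Here $\mathcal V_T$ measures the variation of the local gradients, and it can be linear in $T$ even when $C_T=0$. Eshraghi and Liang [6] obtain $\mathcal O(1+C_T)$ for smooth losses, but they run $\Theta(\log t)$ averaging steps on a connected graph within slot $t$. Recent work on near-optimal decentralized regret [7], including compressed communication [8], treats a fixed comparator. To our knowledge, the bound of [1] has remained the best one in its own setting; see Table I.

This work shows that consensus of constant accuracy suffices. When the nodes average running sums of gradients, the consensus errors act like a bounded change in the price of movement. We design local decision rules that tolerate such a change.

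The first rule builds on convex body chasing [9]–[12], and its potential function is due to Sellke [12]. With exactly known Lipschitz losses, his movement bound already yields a centralized regret proportional to $n$ and independent of $T$. The competitive ratio of chasing is $\Omega(n)$ [13], so we bound the loss directly, without bounding the movement. This lets us absorb the consensus errors and also reduce the factor $n$ to $\sqrt{n\log 2n}$.

The contributions are:

- **(a)** a regret bound with no dependence on $T$ (Theorem 1);
- **(b)** a dimension-free bound in which $\log T$ is replaced by its square root (Theorem 2);
- **(c)** nearly matching upper and lower bounds for every finite bit rate (Theorem 3).

The price is more local computation than in DP-OGD. Sec. II states the problem, Sec. III describes the algorithm, and Sec. IV develops the regret bounds. Sec. V treats finite-rate links, and Sec. VI concludes. Proofs are in the appendices.

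*Notation.* The Euclidean norm is $\|\cdot\|$, the closed ball with center $c$ and radius $r$ is $\mathcal B(c,r)$, and $[a]_+=\max\{a,0\}$. The $j$-th coordinate of $x$ is $[x]_j$. Subscripts index time or iterations, and superscripts index nodes unless stated otherwise.

**Table I. Dynamic regret of distributed algorithms for strongly convex losses**

| Reference | Non-smooth regularizer | Graph | Averaging steps per slot | Regret |
|---|---|---|---|---|
| [1] | Yes | $B$-connected | 1 | $\mathcal O(\log T\,(1+C_T))$ |
| [5] | No | static | $\mathcal O(1)$ | $\mathcal O(1+C_T+\mathcal V_T)$ |
| [6] | No | always connected | $\Theta(\log t)$ | $\mathcal O(1+C_T)$ |
| Theorem 1 | Yes | $B$-connected | 1 | $\mathcal O(\sqrt{n\log 2n}\,(1+C_T))$ |
| Theorem 2 | Yes | $B$-connected | 1 | $\mathcal O(\sqrt{\log T}\,(1+C_T))$ |

## II. Problem Formulation

Nodes $1,\dots,N$ communicate over a directed graph $\mathcal G_t$ in slot $t$. Let $\mathcal X\subset\mathbb R^n$ be closed and convex with non-empty interior, translated so that $0\in\mathcal X$. In slot $t$, node $i$ plays $x_t^i\in\mathcal X$. It then receives a private loss $f_t^i$ and a common regularizer $g_t$, and sends one message to its current out-neighbors. Define

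$$\ell_t(x)=\frac1N\sum_{i=1}^N f_t^i(x)+g_t(x),\qquad x_t^\star=\arg\min_{x\in\mathcal X}\ell_t(x).$$

As in [1], the dynamic regret and the path length are

$$\mathbf{Reg}_T=\frac1N\sum_{t=1}^T\sum_{i=1}^N\big[\ell_t(x_t^i)-\ell_t(x_t^\star)\big],\qquad C_T=\sum_{t=2}^T\|x_t^\star-x_{t-1}^\star\|.$$

No restriction is placed on how the individual functions change between slots.

The formulation in [1] also allows a regularizer $h_t$ together with a time-varying constraint set $\mathcal X_t$. Actions are chosen before $\mathcal X_t$ is known, so the regularity assumptions are understood to hold on a common set $\mathcal X\supseteq\bigcup_t\mathcal X_t$. If the losses and $h_t$ are $M$-Lipschitz there, take $g_t=h_t+2M\operatorname{dist}(\cdot,\mathcal X_t)$. Projecting onto $\mathcal X_t$ never increases $\ell_t$, so the minimizers are unchanged and the regret can only grow. Our bounds thus cover this case with $3M$ in place of $M$.

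## III. Proposed Distributed Algorithm

Let $L$, $\mu$, and $M$ be the smoothness, strong convexity, and Lipschitz constants specified in Sec. IV-B. Throughout,

$$\kappa=\frac L\mu,\qquad \epsilon=\frac1{2\kappa},\qquad D=\frac{2M}\mu,\qquad G=4M,\qquad d_n=\sqrt{2n\ln(2n+2)}.$$

### A. Motivation

In the analysis of DP-OGD, the norms of all consensus errors are added up. These errors must therefore be polynomially small in $T$, which takes about $\log T$ slots per iteration.

Suppose instead that the nodes average running sums of gradients, as in distributed dual averaging [14]. A constant number of averaging steps keeps the error $e_k$ in the $k$-th sum bounded. The error in the $k$-th gradient is then $e_k-e_{k-1}$. Although this does not tend to zero, along any path $y_1,\dots,y_K$ we have

$$\sum_{k=1}^K\langle e_k-e_{k-1},y_k\rangle=\langle e_K,y_K\rangle-\langle e_0,y_1\rangle-\sum_{k=1}^{K-1}\langle e_k,y_{k+1}-y_k\rangle. \tag{1}$$

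The total error depends on the length of the path and not on $K$. This suggests making decisions by comparing entire paths.

### B. The Consensus Updates

In slot $t$, the nodes can multiply one vector each by a doubly stochastic matrix $A_t$ supported on $\mathcal G_t$. A *block* consists of $\tau$ consecutive slots, where the constant $\tau$ is fixed in (9). Averaging throughout a block applies the product of its $\tau$ matrices. A *frame* consists of three blocks.

Following the interleaving technique of [15], we run two copies of the algorithm, called *threads*. One plays in the odd frames and the other in the even frames. Each thread communicates while the other plays. For a fixed thread, let $\hat f_k^i$, $\hat g_k$, and $\hat\ell_k$ be the averages of $f_t^i$, $g_t$, and $\ell_t$ over its $k$-th frame.

**Algorithm 1 (one thread, at node $i$).** Set $z_0^i=0$ and $x_1^i=p_1^i$, where $p_1^i$ is the first proposal of the local rule and is the same at all nodes. For $k=1,2,\dots$:

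1. Play $x_k^i$ throughout the thread's $k$-th frame, and set $v_k^i=\nabla\hat f_k^i(x_k^i)-\mu x_k^i$.
2. In the first block of the following frame, with matrix product $Q_k$, compute
$$z_k^i=\sum_jQ_k^{ij}(z_{k-1}^j+v_k^j).$$
3. Pass the function
$$\psi_k^i(y)=\langle z_k^i-z_{k-1}^i,y\rangle+\tfrac\mu2\|y\|^2+\hat g_k(y)$$
to the local rule, which returns a proposal $p_{k+1}^i\in\mathcal X$.
4. In the second block of that frame, with matrix product $\tilde Q_k$, compute
$$x_{k+1}^i=\sum_j\tilde Q_k^{ij}p_{k+1}^j.$$

The third block is used only by Rule B below. As in DP-OGD, each node takes part in at most one weighted average of one $n$-vector per slot, and node labels are not needed.

### C. The Local Decision Rules

The node index is dropped in the description of the rules.

**Rule A (horizon-free).** Let $r=4Gd_n/\epsilon$. Define the work function by $W_0=0$ and

$$W_k(y)=\min_{y'\in\mathcal X}\big\{W_{k-1}(y')+\psi_k(y')+(r+G)\|y-y'\|\big\}. \tag{2}$$

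Let $y_k(\theta)$ minimize $W_k(y)-\langle\theta,y\rangle$ over $\mathcal X$. For $c\in\mathbb R^n$, consider the probability densities $\varphi$ that vanish outside $\mathcal B(c,r)$ and satisfy

$$\varphi\le\frac1{(1-\epsilon)\operatorname{vol}\mathcal B(0,r)}. \tag{3}$$

Let $\mathcal Z_k(c)$ be the closure of the set of means $\int y_k(\theta)\varphi(\theta)\,d\theta$ over all such densities. For $k\ge0$, the rule proposes the minimum-norm point

$$p_{k+1}\in\bigcap_{\|c\|\le2G}\mathcal Z_k(c). \tag{4}$$

Lemma 3 shows that the intersection is non-empty. The shift $c$ stands for the two quantities the node does not know: its consensus error and the next subgradient.

**Rule B (dimension-free).** This rule runs for $S$ iterations from an *anchor* $a\in\mathcal X$, with a resolution $\delta>0$. Let $J$ be the least non-negative integer with $2^J\delta\ge SD$. For $0\le j\le J$, put

$$\rho_j=2^j\delta,\qquad U_j=3G\sqrt S\,\rho_j,\qquad \chi=8+28/\epsilon.$$

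Similarly to [16], we run one copy of OGD for each scale $j$. Copy $j$ starts at $y_1^j=a$ and updates

$$y_{k+1}^j=\operatorname{Proj}_{\mathcal X\cap\mathcal B(a,\rho_j)}\Big(y_k^j-\frac{\rho_j}{3G\sqrt S}\,s_k^j\Big),$$

where $s_k^j$ is a subgradient of $\psi_k$ at $y_k^j$ of norm at most $3G$. The rule follows a penalized leader whose index may only increase. Starting from $j_0=0$, and breaking ties toward the smaller index, it sets

$$p_k=y_k^{j_{k-1}},\qquad F_k(j)=\chi U_j+\sum_{k'\le k}\psi_{k'}(y_{k'}^j),\qquad j_k=\arg\min_{j_{k-1}\le j\le J}F_k(j). \tag{5}$$

The anchors are produced by a DP-OGD recursion [1]. Group the frames into *epochs* of $2S$ frames, and let $t_l$ be the first slot of epoch $l$. In epoch $l$, both threads at node $i$ restart Rule B from the anchor $a_l^i$. The sums $z_k^i$ are not reset. Set $a_1^i=0$ and

$$a_{l+1}^i=\operatorname{prox}_l\Big(\sum_j\bar Q_l^{ij}\big(a_l^j-\tfrac1L\nabla f_{t_l}^j(a_l^j)\big)\Big), \tag{6}$$

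where $\operatorname{prox}_l(x)=\arg\min_{y\in\mathcal X}\{g_{t_l}(y)+\frac L2\|y-x\|^2\}$. The matrix $\bar Q_l$ is the product over the third blocks of the first $S$ frames of the epoch. The new anchor is therefore ready before the last frame of the epoch, where it is first needed as a proposal. Update (6) uses one additional gradient per epoch.

## IV. Performance Analysis

We first reduce the network problem to a problem faced by a single node, and then analyze the two rules.

### A. Preliminaries

Repeating the last functions beyond slot $T$ leaves $C_T$ unchanged and cannot decrease the regret. We may thus assume that the run ends with a complete pair of frames, or a complete epoch under Rule B. Fix a thread and let $K$ be its number of iterations. Let $u_k$ be the minimizer $x_t^\star$ at the first slot of its $k$-th frame.

The analysis uses a lower model of $\hat\ell_k$, which no node needs to know:

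$$m_k(y)=\frac1N\sum_j\Big[\hat f_k^j(x_k^j)+\langle\nabla\hat f_k^j(x_k^j),y-x_k^j\rangle+\frac\mu2\|y-x_k^j\|^2\Big]+\hat g_k(y). \tag{7}$$

Let $w_k$ be its minimizer over $\mathcal X$, and let $\bar x_k=\frac1N\sum_ix_k^i$. Define

$$\xi_k=m_k-m_k(w_k),\qquad X_k=\frac1N\sum_i\xi_k(p_k^i),\qquad V_k=\frac1N\sum_i\|x_k^i-\bar x_k\|^2. \tag{8}$$

### B. Assumptions

The following are Assumptions 1–5 of [1]. They are in force throughout.

**Assumption 1.** Each $\nabla f_t^i$ is $L$-Lipschitz on $\mathcal X$.

**Assumption 2.** Each $f_t^i$ and each $g_t$ is convex and $M$-Lipschitz on $\mathcal X$.

**Assumption 3.** Each $f_t^i$ is $\mu$-strongly convex on $\mathcal X$.

These give $\mu\|x-y\|\le\|\nabla f_t^i(x)-\nabla f_t^i(y)\|\le2M$, so $\mathcal X$ is compact with diameter at most $D$.

**Assumption 4.** For each $l\ge1$, the union of the graphs $\mathcal G_t$ over the window $lB\le t<(l+1)B$ is strongly connected.

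**Assumption 5.** Each $A_t$ is doubly stochastic. Its entry $A_t^{ij}$ is at least $\eta>0$ if $i=j$ or $j$ can transmit to $i$ in slot $t$, and is zero otherwise.

Under Assumptions 4 and 5, there are constants $\Gamma\ge1$ and $\gamma\in(0,1)$, depending only on $N$, $B$, and $\eta$, such that every entry of a product of $s$ consecutive matrices is within $\Gamma\gamma^s$ of $1/N$ [18]. We take

$$\tau=\Big\lceil\frac{\ln(2\kappa N\Gamma)}{\ln(1/\gamma)}\Big\rceil,\qquad\text{so that}\qquad\Big|Q^{ij}-\frac1N\Big|\le\frac\epsilon N \tag{9}$$

for the product $Q$ over any block. Note that $\tau$ does not depend on $T$.

### C. Regret Bounds

The first lemma describes what a node knows about the model.

**Lemma 1.** *The function $\xi_k$ is non-negative, convex, and $G$-Lipschitz on $\mathcal X$. There are vectors $e_k^i$, with $e_0^i=0$, such that*

$$\psi_k^i(y)=\xi_k(y)+\langle e_k^i-e_{k-1}^i,y\rangle+\text{const},\qquad\|e_k^i\|\le G. \tag{10}$$

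*Moreover,*

$$\frac1N\sum_i\xi_k(x_k^i)\le X_k,\qquad LV_k\le\epsilon X_k. \tag{11}$$

The next lemma shows that the local rule need only compete with the sequence $u_k$ up to a multiplicative factor. Strong convexity absorbs this factor.

**Lemma 2.** *Suppose that, for both threads and all nodes,*

$$(1-\epsilon)\sum_{k=1}^K\xi_k(p_k^i)\le\sum_{k=1}^K\xi_k(u_k)+\Lambda. \tag{12}$$

*Then $\mathbf{Reg}_T\le30\tau(\Lambda+2MC_T)$.*

Lemmas 1 and 2 are proved in Appendix B. We now establish (12) for Rule A.

**Lemma 3.** *The intersection in (4) is non-empty. Under (10), Rule A satisfies (12) with*

$$\Lambda=(r+2G)\Big(D+\sum_{k=2}^K\|u_k-u_{k-1}\|\Big).$$

Combining these lemmas gives the main result.

**Theorem 1.** *Under Assumptions 1–5, Algorithm 1 with Rule A satisfies, simultaneously for all $T$,*

$$\mathbf{Reg}_T\le1200\,\tau\kappa M\sqrt{2n\ln(2n+2)}\;(D+C_T).$$

The proofs of Lemma 3 and Theorem 1 are in Appendix C. For a fixed dimension and network, the regret is $\mathcal O(1+C_T)$, the optimal order for a centralized learner.

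We make no claim that (4) can be computed efficiently. A more explicit choice is to take $r=2Gn/\epsilon$ and let $p_{k+1}$ be the average of $y_k(\theta)$ over $\mathcal B(0,r-2G)$. This is a functional Steiner point [12], and each $y_k(\theta)$ is obtained from a convex program. Appendix C shows that Theorem 1 holds for this choice with $n$ in place of the square root.

When $n$ is large compared with $\log T$, Rule B is preferable. Its analysis rests on two further lemmas.

**Lemma 4.** *Consider one run of Rule B under (10), with iterations numbered $1,\dots,S$ and with $\|e_0\|\le G$ in place of $e_0=0$. Let $\rho^\star=\|u_1-a\|+\sum_{k=2}^S\|u_k-u_{k-1}\|$. Then*

$$(1-\epsilon)\sum_{k=1}^S\xi_k(p_k)\le\sum_{k=1}^S\xi_k(u_k)+672\,\kappa M\sqrt S\,(2\rho^\star+\delta).$$

The rule does not know $\rho^\star$, yet the bound contains no term in $\log(\rho^\star/\delta)$. This matters because $\delta$ will be of order $1/T$. The proof is in Appendix D.

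**Lemma 5.** *Suppose that the weighted average in (6) is always within $2\delta$ of the exact average. Then*

$$\sum_l\max_i\|a_l^i-x_{t_l}^\star\|\le\kappa(D+C_T+2T\delta).$$

*This hypothesis holds for $\delta=D2^{-S}$.*

**Theorem 2.** *Under Assumptions 1–5, Algorithm 1 with Rule B, any integer $S\ge1$, and $\delta=D2^{-S}$ satisfies*

$$\mathbf{Reg}_T\le c_0\,\tau\kappa^2M\sqrt S\,(D+C_T+T\delta), \tag{13}$$

*where $c_0$ is an absolute constant.*

The proofs of Lemma 5 and Theorem 2 are in Appendix E. Two choices of $S$ are of interest.

*1) Unknown path length.* Taking $S=\lceil\log_2(2T)\rceil$ gives

$$\mathbf{Reg}_T=\mathcal O\big(\sqrt{\log T}\,(1+C_T)\big),$$

with no dependence on $n$. Each node then computes $\mathcal O(\log T)$ projected subgradient steps per frame.

*2) Known budget.* If $C_T\le C$ for a known $C\in[1,T]$, then $S=\lceil\log_2(2T/C)\rceil$ gives

$$\mathbf{Reg}_T=\mathcal O\big(C\sqrt{\log(2T/C)}\big).$$

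## V. Finite-Rate Links

We now ask whether the dimension factor in Theorem 1 and the factor $\sqrt{\log T}$ in Theorem 2 can be avoided. Suppose that the nodes have labels and that each message consists of $bn$ bits, where $b\ge1$ is an integer. Since Algorithm 1 needs only coarse averages, quantization with error feedback [19] preserves both theorems.

**Corollary 1.** *With messages of $bn$ bits, a deterministic quantized version of Algorithm 1 satisfies the bound of Theorem 1 under Rule A and the bound (13) under Rule B, with $\tau=3N^2B$ and $\delta=D2^{-bS}$.*

For the converse, take two nodes joined by a permanent two-way link, with $\mu=L=1$ and $M=3$. Let $\mathcal R$ be the least regret that a deterministic algorithm with messages of $bn$ bits can guarantee over all sequences with $C_T\le C$, for the worst domain $\mathcal X\subset\mathbb R^n$. The algorithm may know $T$, $C$, and $\mathcal X$, and may use unlimited computation.

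**Theorem 3.** *Let $1\le C\le T$ and $H=1+b^{-1}\log_2(T/C)$. There are absolute constants $c_1,c_2>0$ such that*

$$c_1\,C\sqrt{\min\{n,H\}}\;\le\;\mathcal R\;\le\;c_2\,C\sqrt{\min\{n\ln 2n,\;H\}}.$$

Both results are proved in Appendix F. For $n\ge H$, the minimax regret is $\Theta(C\sqrt H)$, so the square root in Theorem 2 is sharp at any fixed bit rate. At a fixed bit rate, any bound that is uniform in $T$ must also grow at least as $\sqrt n$.

When $b\ge\log_2T$, the regret is $\mathcal O(1+C_T)$ with no dimension factor. This extreme is elementary, since labeled nodes can then flood nearly exact gradients.

## VI. Conclusion

The factor $\log T$ in the regret of DP-OGD is not forced by weighted averaging over an intermittently connected graph. With the same communication, it can be replaced either by $\sqrt{n\log 2n}$ or by $\sqrt{\log T}$. For deterministic algorithms at a fixed bit rate, these rates are optimal up to a factor of order $\sqrt{\log 2n}$. Closing this gap, implementing Rule A efficiently, and extending the lower bound to randomized algorithms remain open.

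## Appendix A: Preliminaries

We use four standard facts.

**(F1)** A convex $G$-Lipschitz function $\phi$ on $\mathcal X$ has a subgradient of norm at most $G$ at every point of $\mathcal X$. Indeed, $x\mapsto\min_{y\in\mathcal X}\{\phi(y)+G\|x-y\|\}$ is a convex $G$-Lipschitz extension to $\mathbb R^n$.

**(F2)** The map $x\mapsto x-\nabla f_t^i(x)/L$ is $(1-1/\kappa)$-Lipschitz on $\mathcal X$. To see this, mollify $f_t^i$ near a segment joining two interior points. The resulting Hessian has its spectrum in $[\mu,L]$. Pass to the limit, and extend to the boundary by continuity.

**(F3)** (Helly's theorem.) A family of compact convex sets in $\mathbb R^n$ has a common point if every $n+1$ of its members have one.

**(F4)** If $\omega$ is uniform on the unit sphere and $c_1,\dots,c_{n+1}$ have norm at most $R$, then $\mathbb E\max_l|\langle\omega,c_l\rangle|\le Rd_n/n$. This is the usual maximal inequality for $2n+2$ sub-Gaussian variables, because $\mathbb Ee^{\langle\omega,c\rangle}\le e^{\|c\|^2/(2n)}$.

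## Appendix B: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The smooth part of (7) has gradient norm at most $M+\mu D=3M$. Hence $\xi_k$ is $4M$-Lipschitz. It is also non-negative and $\mu$-strongly convex.

Let $\bar v_k=\frac1N\sum_jv_k^j$. Expanding (7) gives

$$\xi_k(y)=\langle\bar v_k,y\rangle+\tfrac\mu2\|y\|^2+\hat g_k(y)+\text{const}.$$

The identity in (10) therefore holds with $e_k^i=z_k^i-\sum_{k'\le k}\bar v_{k'}$. Double stochasticity gives $\sum_ie_k^i=0$ and

$$e_k^i=\sum_j\Big(Q_k^{ij}-\frac1N\Big)(e_{k-1}^j+v_k^j).$$

Since $\|v_k^j\|\le3M$ and $\epsilon\le1/2$, induction using (9) yields $\|e_k^i\|\le3M\le G$.

For $k=1$, (11) holds because all nodes play the same proposal. For $k\ge2$, its first inequality follows from convexity and double stochasticity. For the second, write

$$x_k^i-\bar x_k=\sum_j\Big(\tilde Q_{k-1}^{ij}-\frac1N\Big)(p_k^j-w_k).$$

By (9) and the Cauchy–Schwarz inequality, $V_k\le\frac{\epsilon^2}N\sum_j\|p_k^j-w_k\|^2$. Strong convexity gives $\xi_k(y)\ge\frac\mu2\|y-w_k\|^2$. Hence $LV_k\le2\kappa\epsilon^2X_k=\epsilon X_k$. ∎

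*Proof of Lemma 2.* Fix a thread. Assumptions 1 and 3 imply that, for $y\in\mathcal X$,

$$m_k(y)\le\hat\ell_k(y)\le m_k(y)+\frac{L-\mu}2\big(\|y-\bar x_k\|^2+V_k\big). \tag{14}$$

Let $\lambda_k$ be the average of $\ell_t(x_t^\star)$ over the $k$-th frame, so that $\lambda_k\le\min_{\mathcal X}\hat\ell_k$. Put $\nu_k=\lambda_k-m_k(w_k)$. The regret incurred in this frame is $3\tau R_k$, where, by (11) and (14),

$$R_k:=\frac1N\sum_i\hat\ell_k(x_k^i)-\lambda_k\le(1+\epsilon)X_k-\nu_k. \tag{15}$$

To bound $\nu_k$, let $\beta=1/\kappa=2\epsilon$ and $y=(1-\beta)\bar x_k+\beta w_k$. Strong convexity gives

$$m_k(y)\le(1-\beta)m_k(\bar x_k)+\beta m_k(w_k)-\tfrac\mu2\beta(1-\beta)\|w_k-\bar x_k\|^2.$$

Substitute this into (14). The terms in $\|w_k-\bar x_k\|^2$ cancel, because $(L-\mu)\beta^2=\mu\beta(1-\beta)$. Using $\lambda_k\le\hat\ell_k(y)$, convexity, and (11), we obtain

$$\nu_k\le(1-2\epsilon)\xi_k(\bar x_k)+\tfrac L2V_k\le\big(1-\tfrac32\epsilon\big)X_k. \tag{16}$$

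Let $P_k$ be the path length of $x_t^\star$ within the frame. Each $\ell_t$ is $2M$-Lipschitz, so $\hat\ell_k(u_k)\le\lambda_k+2MP_k$. By (14), it follows that $\xi_k(u_k)\le\nu_k+2MP_k$. Averaging (12) over the nodes now gives

$$(1-\epsilon)\sum_kX_k\le\sum_k\nu_k+\Lambda',\qquad\Lambda':=\Lambda+2MC_T. \tag{17}$$

Inequalities (16) and (17) imply $\epsilon\sum_kX_k\le2\Lambda'$. Inequalities (15) and (17) then imply

$$\sum_kR_k\le2\epsilon\sum_kX_k+\Lambda'\le5\Lambda'.$$

Multiplying by $3\tau$ and adding the two threads completes the proof. ∎

## Appendix C: Proofs of Lemma 3 and Theorem 1

*Proof of Lemma 3.* Additive constants in $\psi_k$ do not affect the rule, so we take the constant in (10) to be zero. Define the finite concave function

$$\Phi_k(\theta)=\min_{y\in\mathcal X}\{W_k(y)-\langle\theta,y\rangle\}.$$

For almost every $\theta$, the minimizer $y_k(\theta)$ is unique and equals $-\nabla\Phi_k(\theta)$. The sets $\mathcal Z_k(c)$ are thus well-defined compact convex subsets of $\mathcal X$.

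*Step 1: the intersection is non-empty.* Fix $c_1,\dots,c_{n+1}\in\mathcal B(0,2G)$. For a unit vector $\omega$, let $\zeta(\omega)=\max_l|\langle\omega,c_l\rangle|$. If $0\le\varrho\le r-4G^2/r-\zeta(\omega)$, then for every $l$,

$$\|\varrho\omega-c_l\|^2\le(\varrho+\zeta(\omega))^2+4G^2\le(r-4G^2/r)^2+4G^2\le r^2,$$

where the last step uses $r\ge2G$. Polar coordinates, Bernoulli's inequality, and (F4) give

$$\frac{\operatorname{vol}\bigcap_l\mathcal B(c_l,r)}{\operatorname{vol}\mathcal B(0,r)}\ge\mathbb E\Big[1-\frac{4G^2}{r^2}-\frac{\zeta(\omega)}r\Big]_+^n\ge1-\frac{4nG^2}{r^2}-\frac{2Gd_n}r\ge1-\epsilon.$$

The last step uses $2G/r=\epsilon/(2d_n)$ and $d_n^2\ge n$. The uniform density on $\bigcap_l\mathcal B(c_l,r)$ therefore satisfies (3), and the corresponding mean lies in every $\mathcal Z_k(c_l)$. By (F3), the intersection in (4) is non-empty.

*Step 2: a pointwise increment.* If $\|\theta'\|\le r+G$, the minimum of $(r+G)\|y-y'\|-\langle\theta',y\rangle$ over $y$ is attained at $y=y'$. Hence, for $\|\theta\|\le r$, (2) and (10) give

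$$\Phi_k(\theta+e_k)=\min_{y\in\mathcal X}\big\{W_{k-1}(y)+\xi_k(y)-\langle\theta+e_{k-1},y\rangle\big\}. \tag{18}$$

Since $\xi_k\ge0$, this is at least $\Phi_{k-1}(\theta+e_{k-1})$.

By (F1), choose a subgradient $s$ of $\xi_k$ at $p_k$ with $\|s\|\le G$. Let $c=e_{k-1}-s$, so that $\|c\|\le2G$. Substituting the subgradient inequality into (18) gives

$$\Phi_k(\theta+e_k)\ge\xi_k(p_k)-\langle s,p_k\rangle+\Phi_{k-1}(\theta+c).$$

Using $y_{k-1}(\theta+c)$ as a test point in the definition of $\Phi_{k-1}$ gives

$$\Phi_{k-1}(\theta+e_{k-1})\le\Phi_{k-1}(\theta+c)-\langle s,y_{k-1}(\theta+c)\rangle.$$

Together, these three bounds yield

$$\Phi_k(\theta+e_k)-\Phi_{k-1}(\theta+e_{k-1})\ge\big[\xi_k(p_k)+\langle s,y_{k-1}(\theta+c)-p_k\rangle\big]_+. \tag{19}$$

*Step 3: averaging.* Let $\Psi_k$ be the average of $\Phi_k(\theta+e_k)$ over $\theta\in\mathcal B(0,r)$. The right side of (19) is non-negative. Hence every density $\varphi$ on $\mathcal B(c,r)$ that obeys (3) satisfies

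$$\Psi_k-\Psi_{k-1}\ge(1-\epsilon)\int\big(\xi_k(p_k)+\langle s,y_{k-1}(\theta)-p_k\rangle\big)\varphi(\theta)\,d\theta.$$

It follows that $\Psi_k-\Psi_{k-1}\ge(1-\epsilon)(\xi_k(p_k)+\langle s,y-p_k\rangle)$ for all $y\in\mathcal Z_{k-1}(c)$. By (4), we may take $y=p_k$, which gives

$$\Psi_k-\Psi_{k-1}\ge(1-\epsilon)\xi_k(p_k). \tag{20}$$

*Step 4: the end points.* Since $\mathcal X\subseteq\mathcal B(0,D)$, we have $\Psi_0\ge-rD$. Let $P=\sum_{k=2}^K\|u_k-u_{k-1}\|$. Unrolling (2) along $u_1,\dots,u_K$ gives

$$W_K(u_K)\le\sum_k\psi_k(u_k)+(r+G)P.$$

Use $u_K$ as a test point in $\Phi_K$, and note that $\theta$ has mean zero. By (1) and (10),

$$\Psi_K\le W_K(u_K)-\langle e_K,u_K\rangle\le\sum_k\xi_k(u_k)+(r+2G)P.$$

Summing (20) over $k$ completes the proof. ∎

*Proof of Theorem 1.* The points $u_k$ form a subsequence of the $x_t^\star$, so $P\le C_T$. Since $r=32\kappa Md_n$ and $d_n>1.6$, Lemmas 2 and 3 give

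$$\mathbf{Reg}_T\le30\tau(32\kappa d_n+10)M(D+C_T)\le1200\,\tau\kappa Md_n(D+C_T).$$

For the explicit variant, $r=2Gn/\epsilon=16\kappa Mn$. The ball $\mathcal B(0,r-2G)$ lies in every $\mathcal B(c,r)$ with $\|c\|\le2G$. Its relative volume is $(1-\epsilon/n)^n\ge1-\epsilon$. The average of $y_k(\theta)$ over this ball therefore belongs to the intersection in (4), and Steps 2–4 apply unchanged. ∎

## Appendix D: Proof of Lemma 4

Additive constants do not affect (5), so we may take

$$\psi_k(y)=\xi_k(y)+\langle e_k-e_{k-1},y-a\rangle.$$

This function is $3G$-Lipschitz, so the required subgradients exist by (F1). Let $Y=\sum_k\xi_k(u_k)$ and $\hat\jmath=j_S$. Let $j^\star$ be the least index with $\rho_{j^\star}\ge\rho^\star$. It exists because $\rho^\star\le SD$, and it satisfies $\rho_{j^\star}\le2\rho^\star+\delta$.

*Step 1: estimates on an interval $I$ of iterations.* Copy $j$ stays within $\rho_j$ of $a$, and its path length is at most $\sqrt S\rho_j$. The sequence $u_k$ has the same two properties for $j=j^\star$. Since $G(2+\sqrt S)\rho_j\le U_j$, identity (1) gives

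$$\Big|\sum_{k\in I}(\psi_k-\xi_k)(y_k^j)\Big|\le U_j,\qquad\Big|\sum_{k\in I}(\psi_k-\xi_k)(u_k)\Big|\le U_{j^\star}. \tag{21}$$

For $j\ge j^\star$, every $u_k$ is feasible for copy $j$. With $\alpha=\rho_j/(3G\sqrt S)$, the standard OGD estimate [2] reads

$$\psi_k(y_k^j)-\psi_k(u_k)\le\frac{\|y_k^j-u_k\|^2-\|y_{k+1}^j-u_k\|^2}{2\alpha}+\frac{9\alpha G^2}2.$$

Replacing $u_k$ by $u_{k+1}$ changes a squared distance by at most $4\rho_j\|u_{k+1}-u_k\|$. Summing over $I$ therefore gives

$$\sum_{k\in I}\big[\psi_k(y_k^j)-\psi_k(u_k)\big]\le\frac{4\rho_j^2+4\rho_j^2}{2\alpha}+\frac{9\alpha G^2S}2\le5U_j. \tag{22}$$

*Step 2: passing to the leader.* The indices $j_k$ are non-decreasing, and $\sum_{j\le\hat\jmath}U_j\le2U_{\hat\jmath}$. If $j_k\ne j_{k-1}$, then

$$\xi_k(p_k)-\xi_k(y_k^{j_k})\le2G\rho_{j_k}\le U_{j_k}.$$

Otherwise this difference is zero. Applying (21) on each maximal interval where $j_k$ is constant, we get

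$$\sum_k\xi_k(p_k)\le\sum_k\psi_k(y_k^{j_k})+4U_{\hat\jmath}. \tag{23}$$

*Step 3: the loss of the leader.* For every $k\ge0$, the index $j_k$ minimizes $F_k$ over $j\ge j_k$. As in the be-the-leader argument [17],

$$\psi_k(y_k^{j_k})=F_k(j_k)-F_{k-1}(j_k)\le F_k(j_k)-F_{k-1}(j_{k-1}).$$

Let $k^\star\ge0$ be the last iteration with $j_{k^\star}\le j^\star$. Telescoping and applying (22) gives

$$\sum_{k\le k^\star}\psi_k(y_k^{j_k})\le F_{k^\star}(j^\star)\le\sum_{k\le k^\star}\psi_k(u_k)+(\chi+5)U_{j^\star}.$$

After $k^\star$, apply (22) on each maximal interval where $j_k$ is constant. The resulting terms $5U_j$ add up to at most $10U_{\hat\jmath}$. Together with (21) and (23), this yields

$$\sum_k\xi_k(p_k)\le Y+(\chi+6)U_{j^\star}+14U_{\hat\jmath}. \tag{24}$$

*Step 4: the final scale.* Suppose that $\hat\jmath>j^\star$, and let $k$ be the first iteration with $j_k=\hat\jmath$. The index $\hat\jmath-1\ge j^\star$ was admissible in (5) at that iteration. Non-negativity of the functions $\xi_k$, together with (21) and (22), gives

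$$(\chi-1)U_{\hat\jmath}\le F_k(\hat\jmath)\le F_k(\hat\jmath-1)\le Y+\tfrac12(\chi+6)U_{\hat\jmath}.$$

Since $\chi/2-4=14/\epsilon$, we conclude that $14U_{\hat\jmath}\le\epsilon Y$. If instead $\hat\jmath\le j^\star$, then $U_{\hat\jmath}\le U_{j^\star}$. In both cases, (24) gives

$$\sum_k\xi_k(p_k)\le(1+\epsilon)Y+(\chi+20)U_{j^\star}=(1+\epsilon)\Big(Y+\frac{28}\epsilon U_{j^\star}\Big).$$

Multiply by $1-\epsilon$, and note that $28U_{j^\star}/\epsilon=672\kappa M\sqrt S\rho_{j^\star}$. ∎

## Appendix E: Proofs of Lemma 5 and Theorem 2

*Proof of Lemma 5.* Let $\Delta_l=\max_i\|a_l^i-x_{t_l}^\star\|$, and let $C^{(l)}$ be the path length of the minimizers from $t_l$ to $t_{l+1}$. By optimality,

$$x_{t_l}^\star=\operatorname{prox}_l\Big(\frac1N\sum_j\big(x_{t_l}^\star-\tfrac1L\nabla f_{t_l}^j(x_{t_l}^\star)\big)\Big).$$

The proximal map is non-expansive. Comparing with (6) and using (F2), we obtain

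$$\Delta_{l+1}\le(1-1/\kappa)\Delta_l+2\delta+C^{(l)}.$$

There are at most $T$ epochs, and $\Delta_1\le D$. Summing and rearranging proves the bound.

To verify the hypothesis, let $E$ be the matrix whose entries all equal $1/N$. By double stochasticity, $\bar Q_l-E$ is the product of $S$ matrices of the form $Q-E$. By (9), each of these has absolute row sums at most $1/2$. The vectors averaged in (6) have norm at most $D+M/L\le2D$. The averaging error is therefore at most $2D2^{-S}$. ∎

*Proof of Theorem 2.* In epoch $l$, every node and thread has $\rho^\star\le\Delta_l+C^{(l)}$. Summing Lemma 4 over the epochs and applying Lemma 5 gives (12) with

$$\Lambda=672\kappa M\sqrt S\sum_l\big(2\Delta_l+2C^{(l)}+\delta\big)\le3360\,\kappa^2M\sqrt S\,(D+C_T+T\delta).$$

Lemma 2 now yields (13). ∎

## Appendix F: Proofs of Corollary 1 and Theorem 3

*Proof of Corollary 1.* A node can deliver a string of $bn$ bits to all nodes in $NB$ slots. The other nodes start from the zero string, and every node forwards the bitwise OR of what it has seen. These slots contain at least $N-1$ complete windows of Assumption 4, and each window informs a new node until all are informed. In a block of $3N^2B$ slots, every node can thus deliver $3bn$ bits to all nodes.

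The ball $\mathcal B(0,R)$ can be covered by $5^n\le2^{3n}$ balls of radius $R/2$. Hence $3n$ bits describe any of its points to within $R/2$.

Replace Step 2 of Algorithm 1 as follows. Node $i$ keeps a residual, initially zero. It adds $v_k^i$ to the residual, quantizes the result with $R=6M$, and retains the quantization error as its new residual. The residual always has norm at most $3M$. The quantized vectors are delivered to all nodes, and their mean is added to $z_{k-1}^i$.

The error $e_k^i$ is then minus the mean residual, so (10) holds. All nodes have the same data and compute the same proposals. Step 4 can be omitted, and (11) holds with $V_k=0$.

For (6), each node quantizes its vector, then the remaining error, and so on, $bS$ times in $S$ blocks. All nodes obtain the same average, with error at most $2D2^{-bS}=2\delta$. The remaining proofs apply unchanged. ∎

*Proof of Theorem 3.* The upper bound follows from Corollary 1, using either Rule A or Rule B with $S=\lceil b^{-1}\log_2(2T/C)\rceil\le2H$.

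For the lower bound, we reveal the faces of a small cube a few at a time, as in [9]. We keep the hidden vertex uncertain by a density argument in the style of communication lifting theorems [20], [21]. In this proof, put

$$q=\big\lfloor\sqrt{T/C}\big\rfloor,\qquad K=\Big\lfloor\min\Big\{\frac n2,\frac{\log_2q}{8b}\Big\}\Big\rfloor.$$

Since $T/C\le4q^2$, we have $H\le3+2b^{-1}\log_2q$, and hence $\min\{n,H\}\le35\max\{K,1\}$. It suffices to force a regret of at least $C\sqrt{\max\{K,1\}}/16$.

*The case $K=0$.* Take $\mathcal X=\mathcal B(0,1/2)$ and $f_t^i(x)=\|x\|^2/2$. For $t\le\lceil C\rceil$, let $g_t(x)=-s_t[x]_1$, where $s_t\in\{\pm1\}$ satisfies $s_t[x_t^1]_1\le0$. Keep the functions fixed afterwards. In each of these slots, the loss of node 1 is non-negative and the minimum is $-3/8$. Thus $C_T\le C$ and $\mathbf{Reg}_T\ge3C/16$.

From now on, assume $K\ge1$.

*Step 1: the instances.* Let $h=1/(q\sqrt n)$ and $\mathcal X=[-h,h]^n$. Put $n_0=\lfloor n/(2K)\rfloor\ge n/(4K)$. We use $\lfloor Cq/2\rfloor$ phases of $K$ slots each, and keep the functions fixed afterwards. The phases fit in the horizon because $K\le q$ and $Cq^2\le T$.

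Within a phase, the private losses are

$$f_t^1(x)=\tfrac12\|x\|^2-2h\langle\alpha,x\rangle,\qquad f_t^2(x)=\tfrac12\|x\|^2+2h\langle\beta,x\rangle,$$

with fixed $\alpha,\beta\in\{1,\dots,q\}^n$. Their gradients have norm at most 3 on $\mathcal X$. Their average is minimized over $\mathcal X$ at $u=h\operatorname{sgn}(\alpha-\beta)$, where $\operatorname{sgn}0=0$.

In slot $t$, the adversary *exposes* a new set $\mathcal J_t$ of $n_0$ coordinates with signs $s_j$, and uses the 1-Lipschitz regularizer

$$g_t(x)=-\frac1{\sqrt{n_0}}\sum_{j\in\mathcal J_t}s_j[x]_j.$$

We will arrange that

$$s_j[x_t^1]_j\le0\quad\text{and}\quad s_j[\alpha-\beta]_j>0\qquad\text{for all }j\in\mathcal J_t. \tag{25}$$

Then $u$ also minimizes $g_t$, so $x_t^\star=u$ throughout the phase, and

$$\ell_t(x_t^1)-\ell_t(u)\ge g_t(x_t^1)-g_t(u)\ge h\sqrt{n_0}.$$

Each phase contributes at least $Kh\sqrt{n_0}/2\ge\sqrt K/(4q)$ to the regret and at most $2/q$ to the path length. Hence $C_T\le C$ and $\mathbf{Reg}_T\ge C\sqrt K/16$. It remains to achieve (25).

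*Step 2: the invariant.* Fix the history before the phase. Each coordinate is *free*, *exposed*, or *dropped*. Let $\mathcal F$ be the set of free coordinates. The adversary maintains a non-empty set $\mathcal W\subseteq\{1,\dots,q\}^{\mathcal F}$ and candidate inputs $\alpha(w),\beta(w)$ for each $w\in\mathcal W$. It also keeps a record of the regularizers, the messages, and the sign patterns of the actions of node 1, where zero counts as positive. The following conditions are preserved.

1. Given $\alpha(w)$, the recorded regularizers, and the recorded incoming messages, node 1 produces its recorded messages and sign patterns. Given $\beta(w)$, node 2 likewise produces its recorded messages.
2. Both $\alpha(w)$ and $\beta(w)$ agree with $w$ on $\mathcal F$.
3. Each exposed coordinate $j$ has a threshold $\theta_j$ such that $s_j([\alpha(w)]_j-\theta_j)>0>s_j([\beta(w)]_j-\theta_j)$ for all $w\in\mathcal W$.

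Initially all coordinates are free, $\mathcal W=\{1,\dots,q\}^n$, and $\alpha(w)=\beta(w)=w$. Call $|\mathcal W|/q^{|\mathcal F|}$ the *density*. It starts at 1 and never exceeds 1.

*Step 3: one slot.* First restrict $\mathcal W$ to a largest class on which the next action of node 1 has the same sign pattern, and record that pattern. This multiplies the density by at least $2^{-n}$.

Next, process free coordinates one at a time until $n_0$ of them have been exposed. To process $j$, let $\mathcal W'$ be the projection of $\mathcal W$ that deletes coordinate $j$.

- Suppose $|\mathcal W'|\ge|\mathcal W|/2$. Drop $j$ and replace $\mathcal W$ by $\mathcal W'$. Each element inherits both candidate inputs from one of its preimages. The density is multiplied by at least $q/2$.
- Suppose $|\mathcal W'|<|\mathcal W|/2$. A fiber of the projection with $p$ elements is split by at least $p-1$ of the thresholds $\frac32,\frac52,\dots,q-\frac12$. Summing over fibers, some threshold $\theta_j$ splits at least $(|\mathcal W|-|\mathcal W'|)/q\ge|\mathcal W|/(2q)$ of them. Expose $j$, with $s_j$ opposite to the recorded sign of $[x_t^1]_j$. Replace $\mathcal W$ by the elements of $\mathcal W'$ whose fibers are split. Each inherits $\alpha$ from a preimage on side $s_j$ of $\theta_j$, and $\beta$ from a preimage on the other side. The density is multiplied by at least $1/2$.

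Conditions 1–3 constrain the two inputs separately, so both operations preserve them.

Finally, record $g_t$. Restrict $\mathcal W$ to a largest class on which the pair of messages sent in this slot is the same, and record that pair. This multiplies the density by at least $2^{-2bn}$.

*Step 4: free coordinates do not run out.* Suppose that $d$ coordinates have been dropped at some point of the phase. At most $n$ coordinates have been processed, and the density is at most 1. Therefore

$$1\ge2^{-(2b+1)nK}\,2^{-n}q^d\ge2^{-4bnK}q^d,$$

which gives $d\le4bnK/\log_2q\le n/2$. Whenever another exposure is needed, fewer than $Kn_0\le n/2$ coordinates have been exposed. A free coordinate is therefore always available.

At the end of the phase, choose any $w\in\mathcal W$, and set $\alpha=\alpha(w)$ and $\beta=\beta(w)$. By Condition 1 and induction on the slots, the actual run of the algorithm reproduces the record. The choice of signs and Condition 3 then give (25). Repeating the construction for each phase produces a fixed sequence of losses with the required regret. ∎
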